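# Low-Temperature Langevin Dynamics Minimizes the Local Dimension of Wide ReLU Networks Trained on a Generic Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local dimension of a ReLU network is the rank of the Jacobian of its outputs on a sample. It has been proposed as the quantity that training implicitly regularizes. We prove that it is minimized by Langevin dynamics on the square loss, with isotropic noise of temperature $T$ and weight decay $T$. The labels come from almost any teacher network, and $T\to0$ with the sample and the architecture fixed.

At any depth, for hidden widths at least quadratic in the sample size, and from any initialization, the dynamics reaches the smallest local dimension of any exact fit in time polynomial in $1/T$. For generic inputs, the trained network then recovers the teacher on the convex hull of the examples in each well-sampled, non-constant linear region.

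For one hidden layer and one output, a width linear in the sample size suffices, and the time needed once the data are fitted is at most $T^{-3/2+o(1)}$. The exponent does not depend on the sample size, the input dimension, the teacher or the width. It is optimal in every input dimension at least two.

## 1 Introduction

Section 1.1 states the question and Section 1.2 describes the mechanism on a toy case. Section 1.3 lists the results and Section 1.4 compares them with earlier work.

### 1.1 Does Training Reduce the Local Dimension?

Bona-Pellissier, Malgouyres and Bachoc (2024) propose the *local dimension* $\operatorname{rank}Df_\theta(X)$ as the analogue, for ReLU networks, of sparsity in $\ell^1$ regularization. They show that it is constant on finitely many open regions that cover almost all parameters. They observe that it decreases during training and that trained networks have few linear pieces. They also argue informally that stochastic algorithms should favor minima of low local dimension.

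Their regularization statements hold at every local minimizer, whatever its dimension, so they do not tell which dimension an algorithm selects. A wide network can fit the same labels with many different local dimensions, and gradient flow stops at any exact fit. We ask whether a training dynamics that never computes the local dimension finds its global minimum among exact fits, and how long this takes.

### 1.2 Rooms and Corridors in the Pre-image Set

The following picture is only a guide to the proofs. The zero set of $(v,w)\mapsto v\sigma(w)$ consists of a half-plane, where the local dimension is $0$, and a half-line, where it is $1$. At temperature $T$, the half-line thickens into a corridor of width $\sqrt T$ that opens onto a room. In general, a family of exact fits of local dimension $k$ has weight of order $T^{k/2}$, so noise favors small $k$.

Two things could defeat this mechanism. Singular points of the network might outweigh the regular ones. The dynamics might also have to cross regions of much higher dimension, at a cost of $T^{-1/2}$ for each extra dimension. For almost every teacher, we rule out the first possibility at every depth. For shallow scalar networks, we show that the total cost is at most that of one extra dimension.

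### 1.3 Main Contributions and Organization of the Paper

Section 2 defines the setting. All results concern the limit $T\to0$ and almost every teacher.

- Theorem 1 (Section 3) shows that no network fits the teacher's outputs with a smaller local dimension than the teacher's, and that the stationary law concentrates on this dimension. For hidden widths quadratic in the sample size, the dynamics gets there in time polynomial in $1/T$.
- Theorem 2 (Section 4) describes the selected networks, for generic inputs and at any depth. They do not subdivide the examples of a well-sampled, non-constant linear region of the teacher, and they recover the teacher between these examples.
- Theorem 3 (Section 5) treats shallow scalar networks of linear width, started at a near-exact fit. It bounds the time by $T^{-3/2+o(1)}$. Theorem 4 gives a matching lower bound in input dimension at least two.

The constants depend on the sample, the teacher and the widths, and they may be very large. We make no claim about minibatch noise. The proofs are in the appendices.

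### 1.4 Related Works

The local dimension is the batch functional dimension of Grigsby et al. (2025). Andriushchenko et al. (2023) also observe a decreasing Jacobian rank during training.

The preference of Gibbs measures for high-dimensional sets of minimizers goes back to Hwang (1980). Watanabe (2009) treats singular analytic models. Nagayasu and Watanabe (2023) use inactive neurons to bound the free energy of overparameterized ReLU networks, and Buzaglo et al. (2024) and Madhow and Wang (2026) use related volume bounds to prove generalization. Our lower bound on the partition function uses the same idea. Yoshida et al. (2025) prove exact recovery by random interpolators for analytic models. These works concern sampling rather than training time.

Li et al. (2022) describe noisy training along a smooth manifold of minimizers, and Gong et al. (2025) prove Poincaré inequalities near such a manifold. The dimension cannot change in that setting. The closest work on dynamics is Larsson (2026), who derives a candidate limit of Langevin dynamics on the stratified zero set of an analytic potential, with a bias towards more singular strata. Wang and Zhu (2026) study minimizer selection and annealing in singular landscapes. Tsipory et al. (2026) prove convergence of the training loss at finite width. Liang et al. (2026) study width collapse for noisy training with weight decay in the mean-field regime. We know of no earlier proof that a training dynamics attains the minimal local dimension of a ReLU network, or of the exponent $3/2$.

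The path in Lemma 6 combines ideas of Venturi et al. (2019), Kuditipudi et al. (2019) and Jacot et al. (2022). The passage from paths to mixing follows Holley et al. (1989) and Röckner and Wang (2001).

## 2 ReLU Networks, Dynamics and Notations

### 2.1 Networks and Local Dimension

We consider fully-connected networks of depth $L\ge2$ and widths $N_0,\dots,N_L$, with biases, hidden activation $\sigma(t)=\max(t,0)$ and a linear output layer. The parameter is $\theta\in\mathbb R^W$. The sample $X=(x^{(1)},\dots,x^{(n)})$ is fixed, and $F(\theta)=f_\theta(X)\in\mathbb R^{N_L\times n}$. Norms are Euclidean unless indicated.

Let $\widetilde{\mathcal U}_1,\dots,\widetilde{\mathcal U}_p$ be the non-empty interiors of the sets of parameters with a given activation pattern on $X$. Let $r_j$ be the largest rank of $DF$ on $\widetilde{\mathcal U}_j$, and let $\mathcal U_j$ be the subset where it is attained. By Theorem 1 of Bona-Pellissier et al. (2024), $F$ is polynomial on each $\widetilde{\mathcal U}_j$, and the sets $\mathcal U_j$ are open and cover $\mathbb R^W$ up to a null set. The regularity criterion of that article is
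$$\dim^-(\theta,X)=\min\{r_j\mid\theta\in\operatorname{Clos}(\mathcal U_j)\}.$$
It equals $\operatorname{rank}DF(\theta)$ on $\bigcup_j\mathcal U_j$.

### 2.2 Teacher and Labels

The teacher has the same depth, input size and output size as the trained network, and hidden widths $N^*_\ell\le N_\ell$. Its parameter is $\theta^*$. We set
$$y=f_{\theta^*}(X),\qquad r=\operatorname{rank}Df_{\theta^*}(X),\qquad \mathcal L(\theta)=\tfrac12\|F(\theta)-y-\sqrt T\,\xi\|^2 .$$
The fixed matrix $\xi$, which may be zero, allows for label errors of the size of the thermal fluctuations.

"Almost every $\theta^*$" refers to Lebesgue measure, with an exceptional set that may depend on $X$. We always assume that $\theta^*$ lies in one of the open sets $\mathcal U_j$ of its own architecture, which we call $\mathcal U^*$.

### 2.3 Langevin Dynamics

We study
$$d\theta_t=-\nabla\mathcal L(\theta_t)\,dt-T\theta_t\,dt+\sqrt{2T}\,dB_t. \tag{1}$$
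The vanishing weight decay keeps unused weights from drifting to infinity. Set
$$H=\mathcal L/T+\|\theta\|^2/2,\qquad Z=\int e^{-H}d\theta,\qquad \pi_T=Z^{-1}e^{-H}d\theta .$$

We use the following standard facts (Veretennikov, 1981; Fukushima et al., 2011). Since $H$ is locally Lipschitz, (1) has a unique solution, which does not depend on the convention for $\sigma'(0)$. It is the $\pi_T$-reversible diffusion with Dirichlet form $T\int\|\nabla g\|^2d\pi_T$, for which $C_c^\infty$ is a core. It does not explode because $\pi_T$ is finite.

The letter $C$ denotes positive constants that do not depend on $T$, and $T$ is always small enough. We write $\lambda=\log(1/T)$.

## 3 Geometry-Induced Regularization Under Langevin Dynamics

Let $V$ be the real Zariski closure of the image of $\mathcal U^*$ under the teacher's output map. Define
$$G=\bigcup\big\{\mathcal U_j\ \big|\ y\in\operatorname{Clos}(F(\widetilde{\mathcal U}_j))\subseteq V\big\}.$$

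**Theorem 1.** *For every sample $X$ and almost every $\theta^*$, the following hold for every $\xi$.*

1. *Every ReLU network with linear output, of any depth and widths, such that $f_\theta(X)=y$ satisfies $\dim^-(\theta,X)\ge r$.*
2. *The local dimension equals $r$ on $G$, and for some $C$,*
$$\pi_T\big(G\cap\{\|F-y\|\le C\sqrt{T\lambda}\}\big)\to1\quad\text{as }T\to0 .$$
3. *Assume that $N_\ell\ge n^2+2N^*_\ell$ for every hidden layer, and let $a=(4L+2)W+3$. For every $K_0$,*
$$\sup_{\|\theta_0\|\le K_0}\ \sup_{t\ge T^{-a}}\|\operatorname{Law}(\theta_t)-\pi_T\|_{TV}\to0 .$$
*In particular, $\mathbb P(\operatorname{rank}Df_{\theta_t}(X)=r)\to1$ uniformly over these $\theta_0$ and $t$.*

The proof is in Appendix A.

Bona-Pellissier et al. (2024) consider the problem of minimizing the loss under the constraint $\dim^-(\theta,X)\le k$. For $\xi=0$, Theorem 1 says that the dynamics asymptotically solves this problem for the smallest $k$ that allows zero loss. The value $r$ is at most the number of teacher parameters, however wide the trained network is.

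The selection is not due to the weight decay. The proof of Item 2 applies unchanged if $e^{-\|\theta\|^2/2}$ is replaced by any positive, continuous and integrable function.

## 4 Effect of the Regularization on the Learned Function

We call $X$ *generic* if any $N_0+2$ of its examples satisfy a relation
$$\sum_i\alpha_i=0,\qquad\sum_i\alpha_ix^{(i)}=0$$
in which no non-empty proper subfamily of the $\alpha_i$ sums to zero. Almost every $X$ is generic. Indeed, write one example in barycentric coordinates with respect to the others. A non-empty partial sum of these coordinates is a non-zero affine function of that example.

A set $I$ of examples is a *well-sampled piece* if $|I|\ge N_0+2$, its examples share one activation pattern of the teacher, and their teacher outputs are not all equal. Let $\mathcal X$ be the union of the convex hulls of the well-sampled pieces.

**Theorem 2.** *Let $X$ be generic. For almost every $\theta^*$ and every $\theta\in G$:*

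1. *all examples of a well-sampled piece have the same activation pattern under $\theta$;*
2. *$\sup_{x\in\mathcal X}\|f_\theta(x)-f_{\theta^*}(x)\|\le\|F(\theta)-y\|$;*
3. *the local dimension remains $r$ when finitely many points of $\mathcal X$ are added to $X$.*

The proof is in Appendix B.

Under the hypotheses of Theorem 1, Item 3, the error of $f_{\theta_t}$ is therefore $O(\sqrt{T\lambda})$ on all of $\mathcal X$, with probability tending to one. The set $\mathcal X$ does not depend on the trained architecture. For this dynamics, the three items correspond to three observations of Bona-Pellissier et al. (2024): large linear regions, recovery of the target between examples, and transfer of the low dimension to test points.

## 5 The Time Scale of the Regularization in the Shallow Case

In this section, $L=2$ and $N_2=1$.

**Theorem 3.** *Let $N_1\ge2(n+N_1^*+1)$. For every $X$, almost every $\theta^*$, every $\xi$ and every $K_0$, there is $C$ such that*
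$$\|\operatorname{Law}(\theta_t)-\pi_T\|_{TV}\to0\qquad\text{and}\qquad\mathbb P\big(\operatorname{rank}Df_{\theta_t}(X)=r\big)\to1$$
*as $T\to0$, uniformly over*
$$\|\theta_0\|\le K_0,\qquad\mathcal L(\theta_0)\le K_0T,\qquad t\ge T^{-3/2}e^{C\sqrt{\log(1/T)}} .$$

The proof is in Appendix C. It rests on the fact that the neurons of any fit of a generic teacher already span the teacher's tangent space. The teacher's neurons can thus be brought in one at a time, and the others removed one at a time. Each of these moves costs $T^{-1/2}$, and the costs add instead of multiplying.

The initial local dimension can be as large as $n$. For distinct examples, it suffices to add to the teacher $n$ cancelling pairs of neurons whose outputs span $\mathbb R^n$.

For the lower bound, take a teacher with one neuron. We say that it *splits $X$ well* if the active examples and the inactive examples each include $N_0+1$ affinely independent examples interior to the convex hull of their own group. Two nested simplices on each side of the teacher's hyperplane give an example.

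**Theorem 4.** *Let $N_0\ge2$, $N_1^*=1$, $N_1\ge2$ and $\xi=0$. For almost every $\theta^*$ that splits $X$ well, $r=N_0+2$, and there are an exact fit $\theta^\flat$ and constants $\eta,C>0$ with the following property. If $\theta_0$ has law $\pi_T$ conditioned on $\{\|\theta-\theta^\flat\|\le\eta,\ \mathcal L(\theta)\le T\}$, then*
$$\inf_{t\le T^{-3/2}/\log^C(1/T)}\mathbb P\big(\operatorname{rank}Df_{\theta_t}(X)\ge2N_0+2\big)\to1 .$$

The proof is in Appendix D. These initial points are covered by Theorem 3, so its exponent cannot be lowered, however large the width.

## 6 Conclusion and Perspectives

For wide ReLU networks and generic teachers, isotropic noise turns the local dimension into a criterion that training minimizes globally. For shallow scalar networks with at least two inputs, the worst-case time after fitting the data is $T^{-3/2+o(1)}$.

We have not optimized the exponent in Theorem 1, and the right exponent for deep networks is open. So are the exponent for one-dimensional inputs, the dependence of the constants on the sample, and the behavior under minibatch noise.

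## Appendix A. Proofs of Section 3

### A.1 Proof of Theorem 1, Items 1 and 2

We use two published facts.

- If a polynomial map has maximal rank $k$ on a non-empty open semialgebraic set, then the image of this set, its closure and its real Zariski closure have dimension $k$ (Bochnak et al., 1998, Chapters 2 and 9).
- If a finite Borel measure $\nu'$ gives zero mass to a Borel set $V$, then $\nu'(B(y,s))=o(s^r)$ as $s\to0$ for $\mathcal H^r$-almost every $y\in V$, where $\mathcal H^r$ is Hausdorff measure (Ambrosio et al., 2000, Theorem 2.56).

In particular, $\dim V=r$. The teacher's output map has constant rank $r$ on $\mathcal U^*$. By the constant rank theorem and Fubini's theorem, the pre-image in $\mathcal U^*$ of an $\mathcal H^r$-null set is Lebesgue-null. We may therefore assume that $y$ avoids any given $\mathcal H^r$-null set.

**Item 1.** Consider the sets $\operatorname{Clos}(F(\widetilde{\mathcal U}_j))$ with $r_j<r$, over all architectures. They form a countable family of $\mathcal H^r$-null sets, so we may assume that none contains $y$. If $F(\theta)=y$ and $\theta\in\operatorname{Clos}(\mathcal U_j)$, then $y\in\operatorname{Clos}(F(\widetilde{\mathcal U}_j))$. Hence $r_j\ge r$.

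**Item 2.** A region of $G$ has $r_j\ge r$ by the same argument, and $r_j\le\dim V=r$.

Let $\nu$ be the image of $e^{-\|\theta\|^2/2}d\theta$ under $F$. Embed the teacher in the trained architecture, giving the extra neurons zero weights and bias $-1$. Near this parameter the extra neurons stay inactive on $X$, so $F$ has constant rank $r$. Thus $\nu(B(y,s))\ge s^r/C$ for small $s$. Since $\mathcal L/T$ is bounded when $\|F-y\|\le\sqrt T$,
$$Z\ge T^{r/2}/C. \tag{2}$$
We also have
$$e^{-\mathcal L/T}\le e^{\|\xi\|^2/2}\,e^{-\|F-y\|^2/(4T)} . \tag{3}$$
Together, (2) and (3) give $\pi_T(\|F-y\|>C\sqrt{T\lambda})\to0$ for $C$ large. In particular, the mass of each region with $y\notin\operatorname{Clos}(F(\widetilde{\mathcal U}_j))$ tends to zero.

Apply the second fact to the restriction of $\nu$ to $V^c$. We may assume that $\nu(B(y,s)\setminus V)=o(s^r)$. This quantity is then at most $Cs^r$ for all $s>0$. By dominated convergence,
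$$\int_{V^c}e^{-\|z-y\|^2/(4T)}d\nu(z)=\int_0^\infty\nu\big(B(y,u\sqrt T)\setminus V\big)\,\frac u2e^{-u^2/4}du=o(T^{r/2}).$$
Hence $\pi_T(F\notin V)\to0$.

Finally, $F$ is polynomial on $\widetilde{\mathcal U}_j$ and $V$ is algebraic. So $\{\theta\in\widetilde{\mathcal U}_j\mid F(\theta)\in V\}$ is null unless $F(\widetilde{\mathcal U}_j)\subseteq V$. This proves $\pi_T(G)\to1$. ∎

### A.2 From a Poincaré Inequality to Mixing

**Lemma 5.** *Suppose that a set $\Omega$ of positive measure satisfies, for all $g\in C_c^\infty$,*
$$\inf_{b\in\mathbb R}\int_\Omega(g-b)^2d\pi_T\le P\int\|\nabla g\|^2d\pi_T. \tag{4}$$
*Then, uniformly over $\|\theta_0\|\le K_0$ and $t\ge0$,*
$$\|\operatorname{Law}(\theta_{T^3+t})-\pi_T\|_{TV}\le o(1)+M\big(e^{-Tt/P}+\pi_T(\Omega^c)^{1/2}\big),\qquad M=CT^{-2W}e^{H(\theta_0)} .$$

*Proof.* The drift of (1) is bounded by $C$ on $B(\theta_0,1)$. Apply Girsanov's theorem and Pinsker's inequality to the process stopped on leaving this ball. They show that $\operatorname{Law}(\theta_{T^3})$ is within $o(1)$ of $\mathcal N(\theta_0,2T^4\mathrm{Id})$ in total variation. This Gaussian is within $o(1)$ of its conditioning to $B(\theta_0,T)$. On that ball $H$ varies by at most $C$, and $Z\le(2\pi)^{W/2}$. The conditioned Gaussian therefore has a density $h\le M$ with respect to $\pi_T$.

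Let $h_t$ be the evolution of $h$ under the semigroup. Then $0\le h_t\le M$. Inequality (4) extends to the domain of the Dirichlet form, and its optimal $b$ for $h_t$ lies in $[0,M]$. Hence
$$\operatorname{Var}_{\pi_T}h_t\le P\int\|\nabla h_t\|^2d\pi_T+M^2\pi_T(\Omega^c).$$
The derivative of the left side is $-2T\int\|\nabla h_t\|^2d\pi_T$. Grönwall's lemma gives $\operatorname{Var}_{\pi_T}h_t\le M^2(e^{-2Tt/P}+\pi_T(\Omega^c))$. The Cauchy–Schwarz inequality concludes. ∎

### A.3 Paths That Control Both the Loss and the Norm

Let $\theta^\circ$ place the teacher on the first $N^*_\ell$ neurons of each layer, with all other entries zero.

**Lemma 6.** *If $N_\ell\ge n^2+2N_\ell^*$ for all hidden layers, every $\theta$ is joined to $\theta^\circ$ by a continuous path on which*
$$\mathcal L\le\max\big(\mathcal L(\theta),\,T\|\xi\|^2/2\big)\qquad\text{and}\qquad\|\cdot\|^2\le\|\theta\|^2+2\|\theta^*\|^2 .$$

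*Proof.* Fix a hidden layer $\ell$. Let $\mathbf H\in\mathbb R^{N_\ell\times n}$ contain its outputs on $X$, with rows $h_k$. Let $\mathbf O$ be the next weight matrix, with columns $o_k$. Move $\mathbf O$ linearly to $\mathbf O\Pi$, where $\Pi$ is the orthogonal projection onto the range of $\mathbf H$. This preserves $F$ and does not increase the norm. Now $\operatorname{rank}\mathbf O\le n$, so the matrices $o_kh_k$ lie in a space of dimension at most $n^2$.

Let $\omega_k$ gather the incoming weights, bias and outgoing weights of neuron $k$. If more than $n^2$ of the $\omega_k$ are non-zero, there is $z\ne0$, supported on these neurons, with $\sum_kz_ko_kh_k=0$. Choose its sign so that $\sum_kz_k\|\omega_k\|^2\le0$. Then some $z_k$ is negative. Replace each $\omega_k$ by $\sqrt{1+sz_k}\,\omega_k$, and increase $s$ from $0$ until one of them vanishes. By positive homogeneity $F$ is unchanged, and the norm does not increase. Repeat until at most $n^2$ neurons of the layer are non-zero.

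These operations keep the zero neurons of other layers at zero, so we can treat the layers in turn. Each hidden layer then has $N^*_\ell$ zero neurons outside its first $N^*_\ell$ positions. Perform three linear moves.

1. Grow the hidden layers of the teacher on these neurons, keeping their weights to the output at zero.
2. Move the output layer to that of this copy of the teacher.
3. Shrink the old hidden weights and biases to zero.

The first and third moves preserve $F$. The second moves $F$ along the segment from $F(\theta)$ to $y$, so the bound on $\mathcal L$ follows from convexity. The squared norm is at most $\|\theta\|^2+\|\theta^*\|^2$ throughout. Repeating the three moves transfers the copy to the first positions, with $F=y$ and squared norm at most $2\|\theta^*\|^2$. ∎

### A.4 Proof of Theorem 1, Item 3

Let $R=\lceil1/T\rceil$ and $\Omega=[-R,R]^W$. The paths of Lemma 6 that start in $\Omega$ stay in $B(0,CR)$, where $H$ is $CR^{2L}$-Lipschitz. Tile $\mathbb R^W$ by closed cubes of side $s=R^{-2L}$. The number of cubes that meet this ball is $J\le CR^{(2L+1)W}$. Write $g_Q$ for the Lebesgue mean of $g$ on a cube $Q$, and $3Q$ for the concentric triple of $Q$. Fix a cube $Q^\circ$ containing $\theta^\circ$.

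Let $Q\subseteq\Omega$. The path from its center gives a chain of distinct cubes $Q=Q_0,\dots,Q_k=Q^\circ$, each touching the next, with $k<J$ and $H\le\min_QH+C$ on every $3Q_i$. The Poincaré inequality on a cube bounds both $\int_{Q_i}(g-g_{Q_i})^2d\theta$ and $s^W(g_{Q_i}-g_{Q_{i+1}})^2$ by $Cs^2\int_{3Q_i}\|\nabla g\|^2d\theta$. The triples have bounded overlap. By Cauchy–Schwarz along the chain,
$$\int_Q(g-g_{Q^\circ})^2d\pi_T\le CJ\int\|\nabla g\|^2d\pi_T .$$
Summing over $Q$ gives (4) with $P\le CJ^2\le CT^{-(4L+2)W}$.

In Lemma 5 we have $M\le e^{C/T}$. By (2), $\pi_T(\Omega^c)\le CT^{-r/2}e^{-1/(4T^2)}$. For $t\ge T^{-a}-T^3$, we have $Tt/P\ge1/(CT^2)$. The bound of Lemma 5 thus tends to zero. ∎

## Appendix B. Proof of Theorem 2

Let $\theta\in\mathcal U_j\subseteq G$, and let $I$ be a well-sampled piece. Choose $I'\subseteq I$ with $N_0+2$ elements, and let $(\alpha_i)_{i\in I'}$ be the relation given by genericity. For every teacher parameter in $\mathcal U^*$, the outputs on $I'$ are given by one affine function of the input. The linear relation $\sum_{i\in I'}\alpha_iz_i=0$ between output columns therefore holds on $V$. Since $F(\widetilde{\mathcal U}_j)\subseteq V$,
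$$\sum_{i\in I'}\alpha_if_{\theta'}(x^{(i)})=0\qquad\text{for all }\theta'\in\widetilde{\mathcal U}_j. \tag{5}$$

We use the expansion of the network along paths (see Stock and Gribonval, 2022). A path $\gamma$ consists of one neuron in each of the layers $\ell,\dots,L-1$, for some $\ell\ge1$. It is *complete* if $\ell=1$. Let $a_\gamma(i)$ be $1$ if all its neurons are active on $x^{(i)}$, and $0$ otherwise. Fix an output neuron. Let $w_\gamma$ be the product of the weights along $\gamma$ and on to this output. Let $b_\gamma$ and $u_\gamma$ be the bias and incoming weights of the first neuron of $\gamma$. The output on $x^{(i)}$ is
$$b_{\rm out}+\sum_\gamma a_\gamma(i)\,b_\gamma w_\gamma+\sum_{\gamma\text{ complete}}a_\gamma(i)\,\langle u_\gamma,x^{(i)}\rangle w_\gamma. \tag{6}$$

Identity (5) is a polynomial identity in $\theta'$. Its coefficient of the monomial $b_\gamma w_\gamma$ gives $\sum_{i\in I'}\alpha_ia_\gamma(i)=0$. By genericity, $a_\gamma$ is constant on $I'$. As $I'$ is arbitrary, every $a_\gamma$ is constant on $I$.

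Suppose that no complete path is active on $I$. By (6), the outputs on $I$ are then all equal for every $\theta'\in\widetilde{\mathcal U}_j$. The same holds for $y\in\operatorname{Clos}(F(\widetilde{\mathcal U}_j))$, contrary to the definition of $I$. So some complete path is active on $I$. Given any hidden neuron, substitute it into this path. On $I$, the indicator of the new path is the activation of that neuron, which is therefore constant. This proves Item 1.

The set of inputs with a given activation pattern is convex, and the network is affine on it. Hence $f_{\theta^*}$ and all $f_{\theta'}$ with $\theta'\in\mathcal U_j$ are affine on the convex hull of $I$. This gives Item 2. It also shows that, on $\mathcal U_j$, the output at any $x\in\mathcal X$ is a fixed convex combination of columns of $F$. Such outputs do not increase the rank, which gives Item 3. ∎

## Appendix C. Proof of Theorem 3

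### C.1 Geometry of the Shallow Network

Write $N=N_1$, $q=N_1^*$, $d=N_0$ and
$$F(\theta)=c\mathbf 1+\sum_{k=1}^Nv_k\varphi(w_k),\qquad\varphi(w)=\big(\sigma(\langle w,(x^{(i)},1)\rangle)\big)_{i\le n},\quad w\in\mathbb R^{d+1}.$$
The hyperplanes $\langle w,(x^{(i)},1)\rangle=0$ cut $\mathbb R^{d+1}$ into open convex cones, which we call *cells*. On the closure of a cell $\mathsf C$, the map $\varphi$ is a linear map $A_{\mathsf C}$. The *dead cell* $\mathsf C_\dagger$ contains $w_\dagger=(0,-1)$, and $\varphi$ vanishes on it.

Teacher neuron $j$ has $w_j^*$ in a cell $\mathsf C_j^*$. We may assume $v_j^*\ne0$, and we set $s_j=\operatorname{sign}v_j^*$. The teacher's output map is then a submersion to
$$V=\mathbb R\mathbf 1+\sum_j\operatorname{Range}A_{\mathsf C^*_j}.$$

Let $\mathcal Q$ be the finite family of polyhedral cones $\mathbb R\mathbf 1+\sum_i\pm A_{\mathsf C_i}\overline{\mathsf C_i}$, over all finite lists of signs and cells. It contains every subspace $\mathbb R\mathbf 1+\sum_i\operatorname{Range}A_{\mathsf C_i}$.

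**Lemma 7.** *For almost every $\theta^*$, there is $\eta>0$ such that every $Q\in\mathcal Q$ with $\operatorname{dist}(y,Q)\le\eta$ contains $\{y+h\mid h\in V,\ \|h\|\le\eta\}$.*

*Proof.* The faces of these cones span finitely many subspaces. Those that do not contain $V$ meet $V$ in a null subset, which $y$ avoids for almost every $\theta^*$. Take $\eta$ smaller than the distance from $y$ to each cone that does not contain it. If $y\in Q$, then $y$ lies in the relative interior of a face of $Q$. The span of this face contains $y$, hence $V$. Decreasing $\eta$ gives the claim. ∎

We also take $\eta$ small enough that $B(|v_j^*|w_j^*,\eta)\subseteq\mathsf C^*_j$ for all $j$.

### C.2 Three Inequalities

Set $\varepsilon=\sqrt T$ and
$$\rho=\exp\Big(-\frac{\|F-y\|^2}{2T}-\frac{\|\theta\|^2}2\Big),\qquad\Omega_K=\{\rho\ge T^K\}.$$
On $\Omega_K$, we have $\|\theta\|\le\sqrt{2K\lambda}$ and $\|F-y\|\le\varepsilon\sqrt{2K\lambda}$. The letter $\Lambda$ denotes factors of the form $e^{C\sqrt\lambda}$. They absorb powers of $\lambda$.

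The proof has a bounded number of steps. Each step may enlarge $K$, which we do without comment. Let $K'$ exceed all values of $K$ that occur. For smooth $g$, set
$$\mathcal I(A)=\int_Ag^2\rho\,d\theta,\qquad\mathcal E=\int_{\Omega_{K'}}\|\nabla g\|^2\rho\,d\theta .$$
Write $A\rightsquigarrow B$ if, for all smooth $g$,
$$\mathcal I(A)\le\Lambda\big(\mathcal I(B)+\varepsilon^{-1}\mathcal E\big).$$
This relation is transitive over a bounded number of steps. It is also preserved under unions of at most $\Lambda$ sets.

A *slice* is a convex subset of an affine subspace on which $F$ is affine. The density $\rho$ is log-concave on a slice. When we work in an affine subspace, $\mathcal I$ and $\mathcal E$ refer to its Lebesgue measure. Inequalities between fixed sets that hold on parallel slices then integrate by Fubini's theorem.

We use the following result (Bobkov, 1999): a log-concave probability measure $\mu$ whose support has diameter $D$ satisfies
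$$\operatorname{Var}_\mu g\le CD^2\int\|\nabla g\|^2d\mu. \tag{7}$$

**Lemma 8.**

(a) *(Resampling.) Let $S\subseteq\Omega_K$ be a slice, and let $B\subseteq S$ carry a fraction at least $p$ of its $\rho$-mass. Then $\mathcal I(S)\le\Lambda p^{-1}(\mathcal I(B)+\mathcal E)$.*

(b) *(Transport.) Let $(\Psi_s)_{0\le s\le1}$ be a smooth family of affine bijections of an affine subspace, with $\Psi_0=\mathrm{Id}$ and $\det\Psi_s\ge1/\Lambda$. Suppose that $\|\partial_s\Psi_s\|\le\Lambda$ and $\rho\circ\Psi_s\ge\rho/\Lambda$ on a subset $A\subseteq\Omega_K$ of this subspace. Then $\mathcal I(A)\le\Lambda(\mathcal I(\Psi_1A)+\mathcal E)$.*

(c) *(Release.) Let $S$ be a slice and $A\subseteq S\cap\Omega_K\cap\{|v_k|\le\varepsilon\}$. Suppose that $z\in\overline S$ satisfies $\|z\|\le C\lambda$, $|v_k(z)|\ge1/C$, and $\|F(z)-y\|\le\|F(\theta)-y\|$ for all $\theta\in A$. Set $\delta=\lambda^{-2}$ and*
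$$B=\{\theta+s(z-\theta)\mid\theta\in A,\ \delta/2\le s\le\delta\}.$$
*Then $B\subseteq\Omega_{K+1}$ and $\mathcal I(A)\le\Lambda\varepsilon(\mathcal I(B)+\mathcal E)$.*

*Proof.* (a) Let $\bar g$ be the $\rho$-mean of $g$ on $S$. By (7), $\int_S(g-\bar g)^2\rho\le\Lambda\mathcal E$. Hence $\bar g^2\int_B\rho\le2\mathcal I(B)+\Lambda\mathcal E$. Insert both bounds in $\mathcal I(S)=\bar g^2\int_S\rho+\int_S(g-\bar g)^2\rho$.

(b) The points $\Psi_s\theta$ lie in $\Omega_{K+1}$, and
$$g(\theta)^2\le2g(\Psi_1\theta)^2+\Lambda\int_0^1\|\nabla g(\Psi_s\theta)\|^2ds .$$
Integrate against $\rho$ over $A$ and change variables.

(c) Write $\theta^s=\theta+s(z-\theta)$ for $0\le s\le\delta$. By convexity, $\|F(\theta^s)-y\|\le\|F(\theta)-y\|$. Also $\|\theta^s-\theta\|\le1$. Hence $\rho(\theta^s)\ge\rho(\theta)/\Lambda$ and $\theta^s\in\Omega_{K+1}$.

The map $\theta\mapsto\theta^s$ has determinant at least $2^{-W}$. A point $\theta'$ can equal $\theta^s$ with $\theta\in A$ only if $|v_k(\theta')-sv_k(z)|\le\varepsilon$. This confines $s$ to an interval of length $C\varepsilon$. Thus, for all measurable $h\ge0$,
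$$\int_A\int_0^\delta h(\theta^s)\,ds\,\rho(\theta)\,d\theta\le\Lambda\varepsilon\int_{\Omega_{K+1}}h\rho .$$
Apply this with $h=g^2\mathbf 1_B$ and $h=\|\nabla g\|^2$ to the inequality
$$g(\theta)^2\le\frac4\delta\int_{\delta/2}^\delta g(\theta^s)^2ds+2\delta\|z-\theta\|^2\int_0^\delta\|\nabla g(\theta^s)\|^2ds. \qquad∎$$

Call neuron $k$ *silent* if $|v_k|\le\varepsilon/\lambda$.

**Lemma 9.** *Let $A\subseteq\Omega_K$ be a set on which neuron $k$ is silent. The sets $A',A''\subseteq\Omega_{K+2}$ below are obtained from $A$ by changing neuron $k$ only.*

(a) *Let $\bar w$ be a fixed vector in a cell $\mathsf C$. Then $\mathcal I(A)\le\Lambda(\mathcal I(A')+\mathcal E)$, where on $A'$ the neuron is silent and $w_k\in\mathsf C\cap B(\bar w,1)$.*

(b) *$\mathcal I(A)\le\Lambda(\varepsilon\,\mathcal I(A'')+\mathcal E)$, where on $A''$ we have $w_k\in\mathsf C_\dagger$ and $|v_k|<1$.*

*Proof.* (a) Apply Lemma 8(b) to the homotheties of $w_k$ with center $\bar w$ and ratio decreasing from $1$ to $1/\lambda$. They change $F$ by at most $C\varepsilon/\sqrt\lambda$, hence $\|F-y\|^2/T$ by at most $C$. They increase $\|w_k\|^2$ by at most $\|\bar w\|^2$. The final $w_k$ is within $C/\sqrt\lambda$ of $\bar w$.

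(b) Apply (a) with $\bar w=w_\dagger$. Now $F$ does not depend on $v_k$. Apply Lemma 8(c) on the lines where only $v_k$ varies, with $v_k(z)=1$. ∎

Making a neuron silent by resampling will cost a factor $\Lambda/\varepsilon$. The release step cancels this factor in front of $\mathcal I$, which is why the costs do not multiply.

### C.3 Moving Every Near-Fit to the Teacher

**Step 1: bounding most output weights.** Let $B_h$ be the subset of $\Omega_K$ where at most $h$ neurons have $|v_k|>2$. We show that $B_h\rightsquigarrow B_{h-1}$ for $h\ge n+2$.

Split $B_h\setminus B_{h-1}$ according to the set of these neurons and their signs. Let $\Gamma$ consist of $n+2$ of them. For $k\in\Gamma$, use the coordinates $t_k=v_k^2$ and $p_k=w_k/|v_k|$, on the domain $t_k>1$. Then
$$v_k\varphi(w_k)=\pm t_k\varphi(p_k),\qquad v_k^2+\|w_k\|^2=t_k(1+\|p_k\|^2),\qquad dv_k\,dw_k=\tfrac12t_k^{d/2}dt_k\,dp_k .$$

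Fix all coordinates except $t=(t_k)_{k\in\Gamma}$. The map $t\mapsto(F,\|\theta\|^2)\in\mathbb R^{n+1}$ is affine, so it is constant along some direction. Consider a chord of $\{t_k>1,\ k\in\Gamma\}$ in this direction that meets $\Omega_K$. Along it, $\rho$ is constant and $1<t_k\le C\lambda$. Its length, the Jacobian factor and the speed of $\theta$ along it are thus at most $\Lambda$, and the Jacobian factor is bounded below.

At an endpoint of the chord, some $t_k$ equals $1$. The part within distance $1$ of this endpoint lies in $B_{h-1}$, and it has relative length at least $1/\Lambda$. The proof of Lemma 8(a), applied on these chords, gives $B_h\rightsquigarrow B_{h-1}$. Therefore $\Omega_K\rightsquigarrow B_{n+1}$.

**Step 2: freeing $q$ neurons.** Let $\Gamma$ consist of $n+1$ neurons with $|v_k|\le b$, where $b\ge2$ is a constant. Fix all coordinates except $(v_k)_{k\in\Gamma}$. Choose $\zeta\in\mathbb R^\Gamma$ and $k\in\Gamma$ such that
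$$\sum_{i\in\Gamma}\zeta_i\varphi(w_i)=0,\qquad|\zeta_k|=\|\zeta\|_\infty=1 .$$

On each line of direction $\zeta$ that meets the set under consideration, take the segment $|v_k|\le b$. Along it, $F$ is constant and $|v_i|\le3b$ for $i\in\Gamma$. So $\rho$ varies by a bounded factor, and neuron $k$ is silent on a fraction at least $\varepsilon/\Lambda$ of the mass. By Lemmas 8(a) and 9(b), we pass by $\rightsquigarrow$ to a set where one neuron of $\Gamma$ is in the dead cell. There, $|v_i|\le3b$ on $\Gamma$, and the neurons outside $\Gamma$ are unchanged.

On $B_{n+1}$, at least $N-(n+1)-q\ge n+q+1$ neurons of index greater than $q$ have $|v_k|\le2$. We can thus repeat the operation $q$ times among them, each time excluding the neurons already freed. We reach a union of sets on each of which $q$ specified neurons of index greater than $q$ are in the dead cell.

**Step 3: inserting a teacher neuron.** Say that neuron $k$ *hosts* teacher neuron $j$ if $w_k\in\mathsf C_j^*$ and $s_jv_k\ge\lambda^{-3}$. Suppose $w_k\in\mathsf C_\dagger$. We pass by $\rightsquigarrow$ to a set where $k$ hosts $j$, without changing the cell or the output weight of any other neuron.

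First resample $v_k$ on $[-\sqrt{2K\lambda},\sqrt{2K\lambda}]$. Its conditional law is a truncated standard Gaussian, so the neuron is silent with probability at least $\varepsilon/\Lambda$. Then apply Lemma 9(a) with $\bar w=w^*_j$. If $A_0$ is the initial set and $A$ the resulting one,
$$\mathcal I(A_0)\le\Lambda\varepsilon^{-1}(\mathcal I(A)+\mathcal E). \tag{8}$$

Now fix $w_k$, the weights $(v_i)_{i\ne k}$, and the cells $\mathsf C_i$ of the $w_i$ for $i\neq k$. We ignore the null set where some $w_i$ is in no cell. The remaining variables $(c,v_k,(w_i)_{i\ne k})$ range over a slice. Suppose that it meets $A$, and set
$$\mathcal B=\{i\ne k\mid|v_i|\ge1/\lambda\},\qquad Q=\mathbb R\mathbf 1+\sum_{i\in\mathcal B}\operatorname{sign}(v_i)A_{\mathsf C_i}\overline{\mathsf C_i}.$$
On $A$, the neurons outside $\mathcal B$ contribute $O(\lambda^{-1/2})$ to $F$. Hence $\operatorname{dist}(y,Q)\le\eta$.

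The vector $\varphi(w_k)$ is bounded and lies in $V$. By Lemma 7, for a constant $\eta'>0$,
$$y-s_j\eta'\varphi(w_k)=c'\mathbf 1+\sum_{i\in\mathcal B}\operatorname{sign}(v_i)A_{\mathsf C_i}u_i\qquad\text{with }u_i\in\overline{\mathsf C_i}.$$
We can take $|c'|,\|u_i\|\le C$. Indeed, each point of a finitely generated cone is a non-negative combination of linearly independent generators, and there are finitely many such families.

Let $z$ be the point of the closed slice with $c=c'$, $v_k=s_j\eta'$, $w_i=u_i/|v_i|$ for $i\in\mathcal B$, and $w_i=0$ for the other $i\ne k$. Then $F(z)=y$ and $\|z\|\le C\lambda$. Lemma 8(c) gives $\mathcal I(A)\le\Lambda\varepsilon(\mathcal I(B)+\mathcal E)$. On $B$, the cells are unchanged and $s_jv_k\ge\eta'\lambda^{-2}/2-\varepsilon\ge\lambda^{-3}$. Together with (8), this proves the claim.

**Step 4: removing the other neurons.** Suppose that distinct neurons $\tau(1),\dots,\tau(q)$ host the teacher neurons. We call them hosts.

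First we make $|v_{\tau(j)}|\ge1$ for all $j$. Split the set into at most $\Lambda$ parts, on each of which there are fixed integers $e_j$ as follows: $e_j=0$ if $|v_{\tau(j)}|\ge1$, and $2^{e_j}|v_{\tau(j)}|\in[1,2)$ otherwise. Apply Lemma 8(b) to the rescalings $(v,w)\mapsto(2^{se_j}v,2^{-se_j}w)$ of the hosts. They preserve $F$ and increase $\|\theta\|^2$ by at most $4q$. Also $2^{e_j}\le2\lambda^3$.

Next fix the output weights of the hosts and the vectors $w_i$ of the other neurons. Let $c$, the vectors $w_{\tau(j)}\in\mathsf C_j^*$ and the other output weights vary. This defines a slice. It contains the point $z$ given by
$$c=c^*,\qquad w_{\tau(j)}=\frac{v_j^*}{v_{\tau(j)}}w_j^*,\qquad v_i=0\text{ for non-hosts}.$$
We have $F(z)=y$, and these coordinates of $z$ are bounded.

Apply Lemma 8(b) to the homotheties with center $z$ and ratio decreasing from $1$ to $\lambda^{-2}$. They decrease $\|F-y\|$ and increase $\|\theta\|^2$ by at most $C$. They lead into the set defined by
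$$s_jv_{\tau(j)}\ge1,\quad\|v_{\tau(j)}w_{\tau(j)}-v_j^*w_j^*\|<\eta,\quad|c-c^*|<1,\quad|v_i|<1\text{ for non-hosts}. \tag{9}$$

In a slice of the same kind that meets $\Omega_K$, let $S$ be the set where (9) holds and $\|F-y\|^2\le2KT\lambda$. It is convex, symmetric about $z$, and contained in $\Omega_{2K+1}$. On $S$, up to a bounded factor, $\rho$ is proportional to $e^{-\|F-y\|^2/(2T)}$. The latter density is log-concave and symmetric about $z$.

Under this density, the output weight $v_i$ of a non-host has an even log-concave density on $(-1,1)$. That density is non-increasing in $|v_i|$, so the neuron is silent with probability at least $\varepsilon/\lambda$. Lemmas 8(a) and 9(b) move it to the dead cell by $\rightsquigarrow$. They preserve (9) and the vectors $w_{i'}$ of the other non-hosts.

Repeating this for each non-host, we reach the set $\mathcal Z_\tau\subseteq\Omega_K$ where (9) holds and all non-hosts are in the dead cell.

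### C.4 End of the Proof

Apply Steps 1 and 2, then Step 3 for each $j$, then Step 4. This gives $\Omega_K\rightsquigarrow\bigcup_\tau\mathcal Z_\tau$, where the values of each $\tau$ exceed $q$. On these sets, neurons $1,\dots,q$ are in the dead cell. A second application of Steps 3 and 4, with these neurons as hosts, gives
$$\Omega_K\rightsquigarrow\mathcal Z_{\rm id}. \tag{10}$$

On $\mathcal Z_{\rm id}$, replace $w_j$ by $u_j=v_jw_j$ for $j\le q$. Then $F=c\mathbf 1+\sum_jA_{\mathsf C_j^*}u_j$ is affine. The function $\tilde\rho=\rho\exp(\sum_{j\le q}\|w_j\|^2/2)$ is log-concave in the new coordinates, and $\rho\le\tilde\rho\le C\rho$.

In the definition of $\mathcal Z_{\rm id}$, replace the condition $\rho\ge T^K$ by $\tilde\rho\ge T^K$. The resulting set contains $\mathcal Z_{\rm id}$ and lies in $\Omega_{K+1}$. In the new coordinates it is convex, with diameter at most $C\sqrt\lambda$. On it, the derivatives of the change of variables and of its inverse are at most $\Lambda$. By (7), there is $b\in\mathbb R$ with $\int_{\mathcal Z_{\rm id}}(g-b)^2\rho\le\Lambda\mathcal E$. Applying (10) to $g-b$ gives, for any initial value of $K$,
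$$\int_{\Omega_K}(g-b)^2\rho\,d\theta\le\Lambda\varepsilon^{-1}\int_{\Omega_{K'}}\|\nabla g\|^2\rho\,d\theta .$$

On $\Omega_{K'}$, the ratio $e^{-H}/\rho=\exp(\langle F-y,\xi\rangle/\varepsilon-\|\xi\|^2/2)$ lies between $1/\Lambda$ and $\Lambda$. So (4) holds with $\Omega=\Omega_K$ and $P=\Lambda T^{-1/2}$.

By (3), $e^{-H}\le C\rho^{1/2}e^{-\|\theta\|^2/4}$. With (2), this gives $\pi_T(\Omega_K^c)\le CT^{(K-r)/2}$. The initial points of Theorem 3 have $H(\theta_0)\le C$, so $M\le CT^{-2W}$. Take $K=8W+r+1$. The bound of Lemma 5 then tends to zero uniformly over $t\ge(2W+1)\lambda P/T$, and this threshold is at most $T^{-3/2}e^{C\sqrt\lambda}$. Item 2 of Theorem 1 gives the statement on the rank. ∎

## Appendix D. Proof of Theorem 4

We keep the notation of Appendix C. Here $\pi_T$ is proportional to $\rho$. Let $I_+$ and $I_-$ be the examples on which the teacher's neuron is active and inactive, and let $\mathsf C^*$ be its cell. The space $V$ is spanned by $\mathbf 1$ and by the affine functions multiplied by $\mathbf 1_{I_+}$. Hence $r=d+2$.

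### D.1 The Trap

Let $\psi(x)=\langle w^*,(x,1)\rangle$. For $b$ large, on the sample,
$$\sigma(\psi)=\sigma(-\psi)+\sigma(\psi+b)-b .$$
This gives an exact fit $\theta^\flat$ with one neuron in $-\mathsf C^*$, one in $-\mathsf C_\dagger$, and all others in $\mathsf C_\dagger$. We call these three cells *allowed*. Near $\theta^\flat$, the map $F$ has constant rank $2d+2$. For $\eta$ small, the set $A=\{\|\theta-\theta^\flat\|\le\eta,\ \mathcal L\le T\}$ has all its neurons in allowed cells, and
$$\int_A\rho\ge\varepsilon^{2d+2}/C. \tag{11}$$

Let $I^\circ$ consist of the $2d+2$ interior examples given by the hypothesis. Let $O$ be the open cone of vectors $w$ whose strict signs on $I^\circ$ are those of an allowed cell. A non-zero affine function that is non-negative on a convex set is positive in its interior. Hence the closures of the allowed cells, without the origin, lie in $O$.

**Lemma 10.** *Let $S=\mathbb R\mathbf 1+\sum_i\operatorname{Range}A_{\mathsf C_i}$, where all $\mathsf C_i\subseteq O$, and suppose $V\subseteq S$. Then $\dim S\ge2d+2$. If some $\mathsf C_i$ is not allowed, then $\dim S\ge2d+3$.*

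*Proof.* Restrict vectors to $I^\circ$. The restriction of $V$ contains all vectors supported on $I^\circ\cap I_+$. If no $\mathsf C_i$ were active on all of $I^\circ$, every vector of $S$ would be constant on $I^\circ\cap I_+$, which is impossible. So the restriction of $S$ also contains the affine functions. These take arbitrary values on $I^\circ\cap I_-$. Thus the restriction maps $S$ onto $\mathbb R^{2d+2}$.

If $\dim S=2d+2$, the restriction is injective on $S$. The space $S$ contains $\mathbf 1$, $\mathbf 1_{I_-}$ and the activation indicator of each $\mathsf C_i$. This indicator agrees on $I^\circ$ with $0$, $\mathbf 1$ or $\mathbf 1_{I_-}$. It therefore agrees with that vector everywhere, and $\mathsf C_i$ is allowed. ∎

### D.2 A Test Function of Small Energy

Choose a smooth function $\chi:\mathbb R^{d+1}\setminus\{0\}\to[0,1]$, homogeneous of degree zero, equal to $1$ on the allowed cells and supported in $O$. Then $\|\nabla\chi(w)\|\le C/\|w\|$. Set $g(\theta)=\prod_k\chi(w_k)$. Since $d+1\ge3$, the function $\|w\|^{-2}$ is locally integrable, and $g$ is in the domain of the Dirichlet form. We claim that
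$$\int\|\nabla g\|^2\rho\,d\theta\le\lambda^C\varepsilon^{2d+3}. \tag{12}$$

Outside $\Omega_K$, we have $\rho\le T^{K/2}e^{-\|\theta\|^2/4}$. For $K=2d+3$, this part of the integral is at most $C\varepsilon^{2d+3}$. Since $\rho\le1$, it remains to bound $\int\|w_k\|^{-2}d\theta$, for each $k$, over the subset of $\Omega_K$ where all $w_i$ lie in $O$ and the cell of $w_k$ is not allowed.

Split this subset according to the cells $\mathsf C_i$ of the neurons and the set
$$\mathcal B=\{i\mid|v_i|\ge1/\lambda\},\quad\text{with }k\text{ removed if }\|w_k\|<1/\lambda .$$
Let $S=\mathbb R\mathbf 1+\sum_{i\in\mathcal B}\operatorname{Range}A_{\mathsf C_i}$. The neurons outside $\mathcal B$ contribute $O(\lambda^{-1/2})$ to $F$. On a non-empty part, Lemma 7 thus gives $V\subseteq S$, and Lemma 10 gives $\dim S\ge2d+2$.

Fix all coordinates except $(c,(w_i)_{i\in\mathcal B})$. In these variables $F$ is affine. Its linear part has range $S$ and non-zero singular values at least $1/(C\lambda)$. The constraints of $\Omega_K$ therefore confine these variables to a volume at most $\lambda^C\varepsilon^{\dim S}$. There are three cases.

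- Suppose $k\in\mathcal B$. Then $\dim S\ge2d+3$ by Lemma 10, and $\|w_k\|^{-2}\le\lambda^2$. The bound follows.
- Suppose $k\notin\mathcal B$ and $\dim S\ge2d+3$. The integral of $\|w_k\|^{-2}$ over the remaining coordinates is at most $\lambda^C$. The bound follows.
- Suppose $k\notin\mathcal B$ and $\dim S=2d+2$. By Lemma 10, $\operatorname{Range}A_{\mathsf C_k}\not\subseteq S$. Choose a fixed vector orthogonal to $S$ but not to this range. Projecting $F-y$ on it shows that $w_k$ lies in a slab of width $C\varepsilon\sqrt\lambda/|v_k|$. This slab does not depend on $(c,(w_i)_{i\in\mathcal B})$.

We finish the third case. As $d\ge2$, the integral of $\|w\|^{-2}$ over a hyperplane at distance $s$ from the origin, within $B(0,C\sqrt\lambda)$, is at most $\lambda^C(1+|\log s|)$. The integral over the slab is therefore at most $\lambda^C\min(1,\varepsilon/|v_k|)$. Integrating over $|v_k|\le C\sqrt\lambda$ gives $\lambda^C\varepsilon$. The other coordinates contribute a factor $\lambda^C$. This proves (12).

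### D.3 End of the Proof

For the stationary reversible process, the spectral theorem gives
$$\mathbb E\,(g(\theta_t)-g(\theta_0))^2\le2tT\int\|\nabla g\|^2d\pi_T .$$
Condition on $\theta_0\in A$, where $g=1$. By (11) and (12),
$$\mathbb P(g(\theta_t)=0)\le t\,T^{3/2}\lambda^C .$$
This tends to zero uniformly over $t\le T^{-3/2}\lambda^{-C-1}$.

The law of $\theta_t$ is at most $\pi_T/\pi_T(A)$. By (11), with $K=2d+3$, we get $\mathbb P(\theta_t\notin\Omega_K)\le C\varepsilon$. So, with probability tending to one, $\theta_t\in\Omega_K$ and all its neurons lie in cells contained in $O$.

On this event, the range of $DF(\theta_t)$ contains $S=\mathbb R\mathbf 1+\sum_{i:|v_i|\ge1/\lambda}\operatorname{Range}A_{\mathsf C_i}$. By Lemmas 7 and 10, $\dim S\ge2d+2$. ∎
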